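# Clustering Heavy-Tailed Block Models with Outliers: The Computational Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many outliers can be tolerated when clustering a degree-corrected stochastic block model with many clusters and Pareto degrees of shape $\alpha\in(1,2)$. We find the optimal clustering accuracy exactly and show that $o(n)$ arbitrary outliers do not change it. Computation is far more fragile. Let $\Lambda\to0$ be the Kesten–Stigum ratio of the corresponding homogeneous model, and let $m_*=n\Lambda^{\alpha/(2-\alpha)}$. A sequence of degree-capped convex programs attains the optimal accuracy in polynomial time against $o(m_*)$ adversarial outliers, provided that the degree cutoff does not already make the problem hard. In contrast, with $O(m_*)$ outliers, low-degree polynomials have vanishing correlation with the clusters. These outliers are fake hubs whose edges do not even depend on the clusters.

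## 1 Introduction

Convex optimization is one of the few approaches to network clustering whose guarantees survive when the model is only partly correct. Cai and Li (2015) showed that a semidefinite program (SDP) recovers a stochastic block model (SBM) to which arbitrary nodes have been added. Chen, Li and Xu (2018) treated the degree-corrected model (DCSBM) by convexifying modularity. Qian, Chen and Minca (2019) combined the two settings. They argued that heavy-tailed degrees should make outliers more powerful, since an outlier can then have almost any degree without standing out. Their experiments use Pareto degrees with infinite variance. Their theorem, however, is a sufficient condition that deteriorates with the largest degree. It does not say whether the extra power is real, or how large it is.

In this paper we answer this question for networks with three features:

- **Many clusters:** the number of clusters may be a power of the number of nodes.
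- **Heavy tails:** the unknown degree parameters follow a truncated Pareto law of shape $\alpha\in(1,2)$.
- **Arbitrary outliers:** an adversary who sees everything adds nodes and chooses all their edges.

With many clusters and homogeneous degrees, there is a wide range in which clustering is possible but apparently intractable (Chen and Xu, 2016). For fewer than $\sqrt n$ clusters, the low-degree threshold is the Kesten–Stigum (KS) bound (Chin, Mossel, Sohn and Wein, 2025). The efficient robust algorithms that we know of work above this bound. Liu and Moitra (2022) obtain the minimax error exponent under node corruptions. Ding et al. (2025) do so for $r$ clusters at a factor $\log r$ above the KS bound, with a $1/\mathrm{poly}(r)$ fraction of corrupted nodes. Hopkins et al. (2026) obtain optimal accuracy for two clusters under edge corruptions. All of these works have homogeneous degrees.

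For heterogeneous degrees the KS bound involves the second moment of the degrees (Gulikers, Lelarge and Massoulié, 2018; see also Radicchi, 2013), which suggests that hubs help. But a second moment carried by few nodes is easy to attack. This recalls the vulnerability of scale-free graphs to the deletion of hubs (Albert, Jeong and Barabási, 2000). Our adversary cannot delete anything, so its only option is to hide the hubs.

### 1.1 Our Contributions

Consider $n$ inliers, $m$ outliers and $r$ clusters, with intra- and inter-cluster densities $p$ and $q$. Two signal-to-noise ratios appear: the KS ratio $\Lambda\asymp np/r^2$, and an information ratio $I\asymp np/(r\log r)$. The most interesting case is when $I$ is constant, so that $\Lambda\asymp(\log r)/r\to0$. We prove the following.

(1) The optimal fraction of correctly clustered inliers is $\min\{1,I\}^{\alpha/(2-\alpha)}$, for every $m=o(n)$.

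(2) This accuracy is attained in polynomial time if $m=o(m_*)$, where
$$m_*=n\,\Lambda^{\alpha/(2-\alpha)},$$
and the largest degrees are large enough. Thus the algorithm is optimal and robust even a polynomial factor below the homogeneous KS bound.

(3) Both conditions in (2) are of the right order. With $O(m_*)$ outliers, or with no outliers and a lower degree cutoff, low-degree polynomials fail completely.

So the extra power suspected by Qian, Chen and Minca is real, and in this regime it is computational. A polynomially small fraction of outliers, which is statistically harmless, takes the problem from efficiently solvable to low-degree hard. Statement (3) is an unconditional theorem about polynomials. As usual, it is evidence and not proof that all efficient algorithms fail.

The algorithm clusters a layer of hubs and then passes labels down the degree scale. Such cascades have been used to match power-law graphs (Bringmann, Friedrich and Krohmer, 2014; Yu, Xu and Lin, 2021). Outliers create two difficulties. First, they can distort every degree, and even an outlier of ordinary degree casts about $r$ times as many votes as an inlier casts for its own cluster. Second, there may be order $\log n$ layers, so we cannot afford to lose a constant factor in each. We handle the first by capping the number of edges that each node contributes to the objective. We handle the second by showing that the clusters which the adversary destroys do only summable damage to the others.

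### 1.2 Notation

Matrices and vectors are in bold. We write $\mathbf J$ and $\mathbf 1$ for the all-one matrix and vector, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For a set $S$, let $\theta(S):=\sum_{i\in S}\theta_i$. The symbol $\triangle$ denotes symmetric difference, and $x_+:=\max\{x,0\}$. Positive constants $c,C$ may depend on the fixed parameters of the model and the algorithm, but not on $n$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Problem Setup

We use the symmetric case of the DCSBM with outliers. Each of the $n$ inliers independently receives a uniform label $\sigma_i\in[r]$ and, independently of it, a weight $\theta_i$ with law
$$\nu(dx)=\frac{\alpha x^{-\alpha-1}}{1-T^{-\alpha}}\,dx,\qquad 1\le x\le T .$$
The clusters are $C_a^*:=\{i:\sigma_i=a\}$, with mean size $s:=n/r$. Distinct inliers $i,j$ are joined independently, with probability $\theta_i\theta_jp$ if $\sigma_i=\sigma_j$ and $\theta_i\theta_jq$ otherwise. An adversary then adds at most $m$ outliers, where $m\ge1$, chooses all edges incident to them, and permutes the nodes. We observe the adjacency matrix $\mathbf A$.

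The shape $\alpha\in(1,2)$ and the ratio $p/q>1$ are fixed. Put $\mu:=\alpha/(\alpha-1)$ and $h:=p\log(p/q)-p+q\asymp p$. Throughout, we assume that
$$r\ge\log n,\qquad T\to\infty,\qquad pT^2\to0,\qquad \frac{\mu sh}{\log r}\to I\in(0,\infty].\tag{2.1}$$
The third condition is only slightly stronger than $pT^2\le1$, which is needed for the model to be defined. Let
$$\Lambda:=\frac{n(p-q)^2}{r^2q},\qquad K_*:=\min\{1,\Lambda\}^{-1/(2-\alpha)},\qquad m_*:=nK_*^{-\alpha}.\tag{2.2}$$
The inliers with weight of order $K$ induce a block model whose KS ratio is of order $\Lambda K^{2-\alpha}$. Thus $K_*$ is the lowest layer that reaches the KS bound, and $m_*$ is the size of that layer.

The accuracy of a labeling $\hat\sigma$ is
$$\operatorname{acc}(\hat\sigma):=\max_{\pi}\frac1n\big|\{\text{inliers }i:\pi(\hat\sigma_i)=\sigma_i\}\big|,$$
where $\pi$ ranges over the permutations of $[r]$. We do not ask for exact recovery, since order $sp$ outliers can already give a light node as many apparent neighbors in a second cluster as it has in its own.

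## 3 Algorithm: A Degree-Capped Convex Relaxation

The algorithm knows $n,m,r,p,q,\alpha,T$, but not the weights. It has three constant tuning parameters, $K_f>1$, $M>1$ and $\eta\in(0,1/10)$.

Earlier convex programs control outliers through a penalty on the diagonal. We instead introduce a variable $\mathbf Y$ that records which edges are counted, and we bound its row and column sums. This device comes from node differential privacy (Kasiviswanathan et al., 2013; Borgs, Chayes and Smith, 2015; see Marchis et al., 2026, for related uses in clustering). So does the greedy truncation in the first step (Day, Li and Lyu, 2016).

**Weights.** Let $d:=\mu nq$, $\bar K:=(n/m)^{1/\alpha}$ and $\Delta:=\lceil4\bar Kd\rceil$. Scan the edges in any order, and keep an edge if both endpoints have fewer than $\Delta$ kept edges so far. Let $\hat\theta_i$ be the number of kept edges at $i$, divided by $d$. The later steps use the original matrix $\mathbf A$.

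**Layers.** Let $K_k:=(1+\eta)^{\ell-k}K_f$ for $0\le k\le\ell$, where $\ell$ is the least nonnegative integer for which
$$K_0\ge\big(K_*\min\{\bar K,T\}\big)^{1/2}.\tag{3.1}$$
The $k$-th layer is $W_k:=\{i:K_k\le\hat\theta_i\le MK_k\}$. Define
$$s_k:=sK_k^{-\alpha}(1-M^{-\alpha}),\quad G_k:=\mu sK_k^{1-\alpha}(1-M^{1-\alpha}),\quad H_k:=pK_kG_k,\quad L_k:=8MH_k .$$
Here $s_k$ and $G_k$ are the nominal size and weight of a cluster in the layer, $H_k$ is the scale of its internal degrees, and $L_k$ is the cap.

**Seed.** Over matrices indexed by $W_0$, solve
$$
\begin{aligned}
\max_{\mathbf X,\mathbf Y}\quad&\langle\mathbf Y,\mathbf J\rangle-\tfrac{p+q}{2}\langle\mathbf X,\hat{\boldsymbol\theta}\hat{\boldsymbol\theta}^{\top}\rangle\\
\text{subject to}\quad&\mathbf X\succeq0,\quad 0\le\mathbf X\le\mathbf J,\quad \mathbf X\mathbf 1\le2s_0\mathbf 1,\\
&0\le Y_{ij}\le A_{ij}X_{ij},\quad\mathbf Y\mathbf 1\le L_0\mathbf 1,\quad\mathbf Y^\top\mathbf 1\le L_0\mathbf 1 .
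\end{aligned}\tag{3.2}
$$
An additive error of one in the objective is harmless. Cluster the rows of the solution $\hat{\mathbf X}$ by a constant-factor approximation to $r$-median in the $\ell_1$ distance, which takes polynomial time (Charikar et al., 2002). Call the resulting sets $U_1^0,\dots,U_r^0$.

**Descent.** For $k=0,\dots,\ell-1$, let $U_a:=U_a^k$ if $\hat\theta(U_a^k)\le(1+\eta)G_k$, and $U_a:=\emptyset$ otherwise. Put $t_j:=(1-3\eta)pG_k\hat\theta_j$. With $i\in\bigcup_aU_a$, $j\in W_{k+1}$ and $a\in[r]$, solve the linear program
$$
\begin{aligned}
\max_{x,\mathbf Y}\quad&\sum_{i,j}Y_{ij}-\sum_{j,a}t_jx_{ja}\\
\text{subject to}\quad&x_{ja}\ge0,\quad\textstyle\sum_ax_{ja}\le1,\quad 0\le Y_{ij}\le A_{ij}x_{ja}\ \text{ for }i\in U_a,\\
&\mathbf Y\mathbf 1\le L_k\mathbf 1,\quad\mathbf Y^\top\mathbf 1\le L_k\mathbf 1 .
\end{aligned}\tag{3.3}
$$
From the solution $\hat x$, form the disjoint sets $U_a^{k+1}:=\{j:\hat x_{ja}>1/2\}$. At the end, give label $a$ to $U_a^\ell$ and label the remaining nodes arbitrarily.

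We also consider an **exhaustive variant**, which is not efficient. It replaces $K_*$ by $1$ in (3.1), and in (3.2) it restricts $\mathbf X$ to the form $\sum_{a=1}^r\mathbf 1_{S_a}\mathbf 1_{S_a}^\top$ with disjoint sets $S_a$.

## 4 Theoretical Guarantees

### 4.1 Additional Notations and Preliminary Facts

Write
$$a_*:=\min\{1,I\}^{\alpha/(2-\alpha)}.$$
From (2.1) we have $sp\ge c\log r$, and therefore
$$\frac{s}{T^2\log r}\to\infty,\qquad\frac d{\log n}\to\infty .\tag{4.1}$$
The definitions also give
$$K_ks_k\le G_k\le MK_ks_k,\qquad H_k\asymp pK_k^2s_k\asymp r\Lambda K_k^{2-\alpha},\qquad H_k\ge cK_k^{2-\alpha}\log r.\tag{4.2}$$

### 4.2 Guarantee for Optimal Clustering

**Theorem 1.** *Assume (2.1) and fix $\varepsilon>0$. There are constants $K_f,M,\eta$ for which the following statements hold w.h.p., simultaneously for all choices of the adversary.*

*(a) If $m=o(m_*)$ and $K_*=o(T)$, the polynomial-time algorithm of Section 3 has accuracy at least $a_*-\varepsilon$.*

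*(b) If $m=o(n)$, the exhaustive variant has accuracy at least $a_*-\varepsilon$.*

The proof is unchanged if the number of inliers is $(1+o(1))n$.

### 4.3 Matching Lower Bounds

We now describe the attack. For $K\ge1$, let $\phi:=\int(x/K-1)_+\,\nu(dx)$. The *$K$-padded model* has $N:=\lceil(1+\phi)n\rceil$ nodes, with independent uniform labels and independent weights of law
$$\frac{\max\{1,x/K\}}{1+\phi}\,\nu(dx).$$
Given the weights, node $i$ is an inlier ($\chi_i=1$) with probability $\rho_i:=\min\{1,K/\theta_i\}$ and an outlier ($\chi_i=0$) otherwise, independently of everything else. Pairs of inliers are joined as before. Every other pair is joined independently with probability $\theta_i\theta_j\big(q+(p-q)/r\big)$.

The inliers then have weight law exactly $\nu$, so this is an instance of the model of Section 2 with a random number of inliers. On average, each hub of weight $\theta>K$ is accompanied by $\theta/K-1$ fake hubs of the same weight, which ignore the clusters.

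Following Schramm and Wein (2022), we ask how well a polynomial can tell whether two nodes share a cluster. Let $Z_{ij}:=\chi_i\chi_j\big(r\mathbb 1\{\sigma_i=\sigma_j\}-1\big)$ and
$$\operatorname{Corr}_{\le D}(i,j):=\sup_{\deg f\le D}\frac{\mathbb E[f(\mathbf A)Z_{ij}]}{\sqrt{\mathbb E[f(\mathbf A)^2]\,\mathbb E[Z_{ij}^2]}} .$$
The expectations are conditional on the weights, so $f$ may depend on the true weights in any way. For comparison, a clustering with accuracy bounded away from zero yields a correlation of constant order for some pair, through the indicator that $i$ and $j$ lie in a common estimated cluster of size $O(s)$.

**Theorem 2.** *Assume (2.1) and $\Lambda\to0$. Let $K=c_0K_*$, where $c_0=c_0(\alpha)>0$ is a sufficiently small constant. W.h.p. the $K$-padded model has $(1+o(1))n$ inliers and at most $Cm_*$ outliers, and it has no outliers if $T\le c_0K_*$. If $D^{12}pT^2\to0$, then w.h.p. over the weights,*
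$$\operatorname{Corr}_{\le D}(i,j)^2\le\frac{Cp\,\theta_i\theta_j}{r}=o(1/r)\qquad\text{for all }i\ne j.$$

Finally, the accuracy in Theorem 1 cannot be improved.

**Theorem 3.** *Assume (2.1). Even with no outliers and known weights, every estimator satisfies $\operatorname{acc}(\hat\sigma)\le a_*+\varepsilon$ w.h.p., for each fixed $\varepsilon>0$.*

We illustrate these results in a few special cases.

- Let $r=n^\gamma$ with $0<\gamma<\frac{2-\alpha}{4-\alpha}$, let $1<I<\infty$, and let $T=p^{-1/2}n^{-\delta}$ for a small $\delta>0$. Then
$$m_*\asymp n\Big(\frac{\log n}{r}\Big)^{\alpha/(2-\alpha)}.$$
Take $\alpha=1.6$, a value used in the experiments of Qian, Chen and Minca (2019), and $r=n^{1/8}$. Almost all inliers can be clustered efficiently against $o(\sqrt n\log^4n)$ outliers. With $C\sqrt n\log^4n$ outliers, polynomials of degree $n^{\delta/7}$ fail. Exhaustive search tolerates $o(n)$ outliers.
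- For the same example, the theorem of Qian, Chen and Minca does not apply. It gives the stronger conclusion of exact recovery, but it requires $\Lambda\gtrsim T^2\log n$ and $m\lesssim sp/\sqrt r$.
- If $\Lambda$ is bounded away from zero, then $m_*\asymp n$. Theorem 1(a) then tolerates any vanishing fraction of outliers, however large $r$ is.

We do not determine the constant in front of $m_*$.

## 5 Proof of Theorem 1

### 5.1 Roadmap of the Proof

The proof has three steps.

1. We show that the adversary distorts few weights, and that the distorted fractions of the layers have sum $o(1)$.
2. We show that the seed program clusters the top layer with loss $o(1)$.
3. We show that, up to summable additive terms, the $k$-th descent multiplies the loss by at most $1+CK_k^{\alpha-2}$. Since $\alpha<2$, the product of these factors is bounded.

We first choose the constants. Let
$$h_\eta:=(1-4\eta)p\log(p/q)-(p/q-1)(q+3\eta p).$$
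The ratio $h_\eta/h$ depends only on $\eta$ and $p/q$, and tends to one as $\eta\to0$. Take $K_f$ slightly larger than $\min\{1,I\}^{-1/(2-\alpha)}$, then $M$ large, and then $\eta$ small, so that $h_\eta>0$ and
$$K_f^{-\alpha}(1-M^{-\alpha})>a_*-\varepsilon,\qquad I\,K_f^{2-\alpha}\,\frac{1-M^{1-\alpha}}{1+\eta}\cdot\frac{h_\eta}{h}>1.\tag{5.1}$$
In both parts of the theorem, $K_0\to\infty$ and $K_0=o(\min\{\bar K,T\})$. In part (a), also $K_0/K_*\to\infty$.

Let $d_i$ be the number of inlier neighbors of inlier $i$. By (4.1) and Bernstein's inequality, w.h.p. $\theta(C_a^*)=(1+o(1))\mu s$ for all $a$. Given the weights and labels, $d_i$ then has mean $(1+o(1))\theta_id$, uniformly in $i$. By Chernoff's inequality and (4.1), we may fix a sequence $\xi\to0$ so slowly that $\xi^{-2}(K_0/\bar K)^{\alpha-1}\to0$ and, w.h.p.,
$$|d_i/d-\theta_i|\le\xi\theta_i/4\quad\text{for all inliers }i,\qquad\sum_{i:\theta_i>\bar K}\theta_i\le m\bar K/\xi .\tag{5.2}$$
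The second bound is Markov's inequality, as the sum has mean at most $Cn\bar K^{1-\alpha}=Cm\bar K$.

Define two sets of inliers that do not depend on the edges:
$$V_k:=\Big\{i:\tfrac{K_k}{1+\xi}\le\theta_i\le\tfrac{MK_k}{1-\xi}\Big\},\qquad V_k^-:=\Big\{i:\tfrac{K_k}{1-\xi}\le\theta_i\le\tfrac{MK_k}{1+\xi}\Big\}.$$
We have $\ell=O(\log T)$, and $s_k\ge s_0\gg T^{2-\alpha}\log r$ by (4.1). Bernstein's inequality and a union bound show that w.h.p., uniformly in $a$, $k$ and $V\in\{V_k,V_k^-\}$,
$$|C_a^*\cap V|=(1+o(1))s_k,\qquad\theta(C_a^*\cap V)=(1+o(1))G_k.\tag{5.3}$$
Below, expectations are conditional on weights and labels satisfying (5.3), and the deterministic arguments take place on the event (5.2). Every event that we use concerns only the inlier graph, so the conclusions hold for all adversaries at once.

### 5.2 Step 1: Estimating the Weights

Call a node *good* if it is an inlier with $|\hat\theta_i-\theta_i|\le\xi\theta_i$, and *bad* otherwise. Let $B_k$ consist of the outliers and of the bad inliers with $\max\{\theta_i,\hat\theta_i\}\ge K_k/2$. Then $B_k\subseteq B_{k+1}$, and $B_k$ contains all bad nodes of $W_k\cup W_{k+1}$. Put $b_k:=|B_k|/(rs_k)$.

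**Lemma 1.** *We have $\sum_{k=0}^\ell b_k=o(1)$.*

*Proof.* Call an inlier light if $\theta_i\le\bar K$. A light inlier has $d_i\le\Delta/2$. If it reaches the cap $\Delta$, then at least $\Delta/2$ of its kept edges go to outliers. At most $m\Delta$ kept edges meet an outlier, so at most $2m$ light inliers reach the cap.

An edge is dropped only if an endpoint reaches the cap. By (5.2), at most $m\Delta+2dm\bar K/\xi$ edges between inliers are dropped. Hence
$$\sum_{\text{inliers }i}|\hat\theta_i-d_i/d|\le\frac{m\Delta+2(m\Delta+2dm\bar K/\xi)}{d}\le\frac{Cm\bar K}{\xi}.$$
A bad inlier has $|\hat\theta_i-\theta_i|\ge\frac\xi2\max\{\theta_i,\hat\theta_i\}$. By (5.2), each inlier in $B_k$ therefore contributes at least $\xi K_k/8$ to the left side. It follows that $|B_k|\le Cm\bar K/(\xi^2K_k)$. Since $m=n\bar K^{-\alpha}$ and $rs_k\asymp nK_k^{-\alpha}$, we get
$$b_k\le C\xi^{-2}(K_k/\bar K)^{\alpha-1}.$$
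These bounds decrease geometrically in $k$, and the first is $o(1)$. ∎

Let $S_a^k$ be the set of good nodes in $C_a^*\cap W_k$. Then
$$(C_a^*\cap V_k^-)\setminus B_k\subseteq S_a^k\subseteq C_a^*\cap V_k.\tag{5.4}$$
With $\delta_0:=\eta/(4M)$, define the error of cluster $a$ and the loss in layer $k$ by
$$\operatorname{err}_a^k:=|U_a^k\triangle S_a^k|+|C_a^*\cap B_k|,\qquad\mathcal E_k:=\frac1r\sum_{a=1}^r\min\Big\{1,\frac{\operatorname{err}_a^k}{\delta_0s_k}\Big\}.$$
The truncation at one ensures that a destroyed cluster is paid for only once.

### 5.3 Step 2: The Seed

**Lemma 2.** *W.h.p., $\mathcal E_0=o(1)$ after a renumbering of $U_1^0,\dots,U_r^0$.*

*Proof.* Let $\Gamma\subseteq V_0$ be the set of good nodes of $W_0$. A subscript $\Gamma$ denotes restriction to $\Gamma\times\Gamma$. Put $\mathbf X^*:=\sum_a\mathbf 1_{S_a^0}\mathbf 1_{S_a^0}^\top$ and $\mathbf Q:=\frac{p+q}2\hat{\boldsymbol\theta}\hat{\boldsymbol\theta}^\top$.

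*Basic inequality.* The matrix $\mathbf X^*$ is feasible in both variants. To obtain a feasible $\mathbf Y^*$, start from $(A_{ij}X_{ij}^*)$ and decrease entries until the caps hold. The total decrease is at most $2\sum_{i\in V_0}(e_i-L_0)_+$, where $e_i$ counts the neighbors of $i$ in $C^*_{\sigma_i}\cap V_0$. Since $\mathbb Ee_i\le L_0/2$, we have $\mathbb E(e_i-L_0)_+\le\mathbb E\exp(e_i-L_0)\le1$. As $H_0\to\infty$, the decrease is $o(rs_0H_0)$ w.h.p.

In the optimal solution, the rows and columns of bad nodes contribute at most $2L_0|B_0|=o(rs_0H_0)$ to $\langle\hat{\mathbf Y},\mathbf J\rangle$. The other entries contribute at most $\langle\mathbf A,\hat{\mathbf X}\rangle_\Gamma$. Comparing the two objective values gives
$$\langle\mathbf A-\mathbf Q,\mathbf X^*-\hat{\mathbf X}\rangle_\Gamma\le o(rs_0H_0).\tag{5.5}$$

*Signal.* For inliers $i,j$, including $i=j$, let $P_{ij}$ equal $\theta_i\theta_jp$ if $\sigma_i=\sigma_j$ and $\theta_i\theta_jq$ otherwise. On $\Gamma\times\Gamma$, the entries of $\mathbf P-\mathbf Q$ are at least $cpK_0^2$ where $X^*_{ij}=1$, and at most $-cpK_0^2$ where $X_{ij}^*=0$. Thus
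$$\langle\mathbf P-\mathbf Q,\mathbf X^*-\hat{\mathbf X}\rangle_\Gamma\ge cpK_0^2\,\|(\mathbf X^*-\hat{\mathbf X})_\Gamma\|_1.\tag{5.6}$$

*Noise.* We claim that w.h.p. $|\langle\mathbf A-\mathbf P,\mathbf X\rangle_\Gamma|=o(rs_0H_0)$, uniformly over feasible $\mathbf X$.

In part (a), $\mathbf X_\Gamma$ is positive semidefinite with trace at most $2rs_0$. We have $|V_0|\max_{i,j\in V_0}P_{ij}\le CrH_0$ and $rH_0\ge\log n$. By Lemma 4 below, the restriction of $\mathbf A-\mathbf P$ to $V_0$, and hence to $\Gamma$, has norm at most $C\sqrt{rH_0}$. This is $o(H_0)$, because $H_0/r\ge c(K_0/K_*)^{2-\alpha}\to\infty$ by (4.2).

In part (b), $\mathbf X_\Gamma$ is one of at most $(r+1)^{2rs_0}$ zero-one matrices on $V_0$ with row sums at most $2s_0$. For each of them, the inner product has variance $O(rs_0H_0)$ and mean $O(rs_0)$. Bernstein's inequality and a union bound give the bound $Crs_0(\sqrt{H_0\log r}+\log r)$. This suffices because $H_0/\log r\to\infty$.

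Combining the claim with (5.5), (5.6) and (4.2) gives $\|(\mathbf X^*-\hat{\mathbf X})_\Gamma\|_1=o(rs_0^2)$. The remaining entries of $\hat{\mathbf X}$ sum to at most $4s_0|B_0|$. Therefore $\|\mathbf X^*-\hat{\mathbf X}\|_1=o(rs_0^2)$.

*Rounding.* This step follows Chen, Li and Xu (2018). The centers $\mathbf 1_{S_a^0}$ have $r$-median cost $o(rs_0^2)$, and requiring the centers to be rows of $\hat{\mathbf X}$ at most doubles the optimal cost. So the center $\mathbf z_i$ assigned to node $i$ satisfies
$$\sum_{i\in\Gamma}\|\mathbf z_i-\mathbf 1_{S_{\sigma_i}^0}\|_1=o(rs_0^2).$$
Call $i\in\Gamma$ typical if $|S_{\sigma_i}^0|\ge s_0/2$ and its term in this sum is less than $s_0/2$. By (5.3), (5.4) and Lemma 1, all but $o(rs_0)$ nodes of $W_0$ are typical, and all but $o(r)$ clusters contain a typical node.

Typical nodes of different clusters have different centers, and there are only $r$ centers. Hence, for all but $o(r)$ values of $a$, the typical nodes of $C_a^*$ share a single center. Give that center the number $a$. Then $U_a^0\triangle S_a^0$ contains no typical node. Each node lies in at most two of these sets, so the errors of these clusters sum to $o(rs_0)$. ∎

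### 5.4 Step 3: The Descent

**Lemma 3.** *W.h.p., for all $0\le k<\ell$,*
$$\mathcal E_{k+1}\le\big(1+CK_k^{\alpha-2}\big)\mathcal E_k+Cb_{k+1}+\frac{CK_k^{\alpha-2}}{\log r}.$$

*Proof.* Fix $k$ and put $w_j:=pG_k\theta_j$. For a set $U$ of inliers, let $e_j(U)$ be the number of neighbors of $j$ in $U$, and let $\bar e_j(U):=\sum_{i\in U\setminus\{j\}}P_{ij}$. We measure the atypical votes cast by $U$ through
$$
\begin{aligned}
R_{k,a}(U):={}&\sum_{\substack{j\in V_{k+1}\\ \bar e_j(U)\le(q/p+3\eta)w_j}}\big(e_j(U)-(1-4\eta)w_j\big)_+
+\sum_{\substack{j\in C_a^*\cap V_{k+1}\\ \bar e_j(U)\ge(1-\eta)w_j}}\big((1-2\eta)w_j-e_j(U)\big)_+\\
&+\sum_{j\in C_a^*\cap V_{k+1}}\big(e_j(U)-L_k\big)_+
+\sum_{i\in U}\big(e_i(C_a^*\cap V_{k+1})-L_k\big)_+ .
\end{aligned}\tag{5.7}
$$
Lemma 6 below bounds this quantity uniformly in $U$. The rest of the argument is deterministic.

*Live and dead clusters.* Call $a$ *live* if $\operatorname{err}_a^k<\delta_0s_k$, and *dead* otherwise. At most $r\mathcal E_k$ clusters are dead. Let $U_a^\circ$ be the set of good nodes in the set $U_a$ used in (3.3). For every $a$,
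$$U_a^\circ\subseteq V_k,\qquad\theta(U_a^\circ)\le(1+2\eta)G_k,\qquad|U_a^\circ|\le Cs_k.$$
Bounding $|U_a^\circ\setminus C_a^*|$ by $\operatorname{err}_a^k$ for live $a$ and by $Cs_k$ for dead $a$, we obtain
$$\sum_a|U_a^\circ\setminus C_a^*|\le Crs_k\mathcal E_k.\tag{5.8}$$
By (4.2), any set of at most $\delta_0s_k$ nodes of $V_k$ has weight at most $\eta G_k/2$. The same holds for nodes of $W_k$ and their estimated weights. If $a$ is live, (5.3) and (5.4) therefore show that $U_a=U_a^k$ and
$$\theta(U_a^\circ\cap C_a^*)\ge(1-\eta/2-o(1))G_k.$$

*Three kinds of pairs.* Consider the pairs $(j,a)$ in which $j\in W_{k+1}$ is good, and write $e_{ja}:=e_j(U_a^\circ)$.

- The pair is *positive* if $a=\sigma_j$ and $a$ is live. Since $\theta_j=o(G_k)$, we then have $\bar e_j(U_a^\circ)\ge(1-\eta)w_j$.
- The pair is *negative* if $a\ne\sigma_j$ and at least one of $a,\sigma_j$ is live. The set $U_a^\circ\cap C_{\sigma_j}^*$ is contained in both $U_a^k\setminus S_a^k$ and $S_{\sigma_j}^k\setminus U_{\sigma_j}^k$, so it has fewer than $\delta_0s_k$ nodes. Hence
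$$\bar e_j(U_a^\circ)\le\theta_jG_k\big((1+2\eta)q+\eta p/2\big)\le(q/p+3\eta)w_j.$$
- The pair is *free* if both $a$ and $\sigma_j$ are dead.

*A comparison solution.* Let $(\hat x,\hat{\mathbf Y})$ solve (3.3), and let
$$O_{\rm free}:=\sum_{(j,a)\text{ free}}\Big(\sum_{i\in U_a}\hat Y_{ij}-t_j\hat x_{ja}\Big).$$
The rows and columns of bad nodes contribute at most $2L_k|B_k|$ to $\sum\hat Y_{ij}$. So the optimal value is at most
$$O_{\rm free}+\sum_{\text{positive or negative}}\hat x_{ja}(e_{ja}-t_j)+2L_k|B_k|.\tag{5.9}$$

We construct another solution as follows. Keep all variables that appear in $O_{\rm free}$. For each positive pair, set $x_{ja}=1$ and $Y_{ij}=A_{ij}$ for $i\in U_a^\circ$. Set all other variables to zero. The free and positive entries of $\mathbf Y$ occupy disjoint rows and disjoint columns. We can thus restore the caps by decreasing only the positive entries. The total decrease $O_{\rm cap}$ is at most the sum over $a$ of the last two terms of $R_{k,a}(U_a^\circ)$. The resulting solution is feasible and has value
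$$O_{\rm free}+\sum_{\text{positive}}(e_{ja}-t_j)-O_{\rm cap}.$$
Comparing this with (5.9), the term $O_{\rm free}$ cancels, and
$$\sum_{\text{positive}}(1-\hat x_{ja})(e_{ja}-t_j)+\sum_{\text{negative}}\hat x_{ja}(t_j-e_{ja})\le2L_k|B_k|+O_{\rm cap}.\tag{5.10}$$

*Margins.* Put $g:=\eta H_k/4$. A good $j\in W_{k+1}$ has $w_j\ge H_k/2$ and $|t_j-(1-3\eta)w_j|\le\xi w_j$. It follows that
$$e_{ja}-t_j\ge g-\big((1-2\eta)w_j-e_{ja}\big)_+,\qquad t_j-e_{ja}\ge g-\big(e_{ja}-(1-4\eta)w_j\big)_+.$$
Let $\Xi:=\sum_{\text{positive}}(1-\hat x_{ja})+\sum_{\text{negative}}\hat x_{ja}$. Using (5.10), then Lemma 6 and (5.8), we get
$$g\,\Xi\le2L_k|B_k|+\sum_aR_{k,a}(U_a^\circ)\le2L_k|B_k|+Crs_k(\mathcal E_k\log r+1).$$

If $a$ is live, each good node $j\in U_a^{k+1}\triangle S_a^{k+1}$ contributes at least $1/2$ to $\Xi$ through the pair $(j,a)$. Consequently
$$\sum_{a\text{ live}}\operatorname{err}_a^{k+1}\le2\,\Xi+2|B_{k+1}|\le C|B_{k+1}|+Crs_k\,\frac{\mathcal E_k\log r+1}{H_k}.$$
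The dead clusters contribute at most $\mathcal E_k$ to $\mathcal E_{k+1}$. Dividing the last display by $\delta_0rs_{k+1}$ and using $H_k\ge cK_k^{2-\alpha}\log r$ proves the lemma. ∎

### 5.5 Concluding the Proof

The $K_k$ form a geometric sequence with $K_\ell>1$, so $\sum_kK_k^{\alpha-2}\le C$. Lemmas 1–3 give
$$\mathcal E_\ell\le\exp\Big(C\sum_kK_k^{\alpha-2}\Big)\Big(\mathcal E_0+C\sum_kb_k+\frac C{\log r}\Big)=o(1).$$
Thus $(1-o(1))r$ clusters are live in the last layer, and their errors sum to $o(rs_\ell)$. By (5.3) and (5.4), the number of correctly labeled inliers is at least
$$\sum_{a\text{ live}}\big(|C_a^*\cap V_\ell^-|-\operatorname{err}_a^\ell\big)=(1-o(1))\,nK_f^{-\alpha}(1-M^{-\alpha}).$$
The theorem now follows from (5.1). ∎

### 5.6 Technical Lemmas

**Lemma 4** (Lei and Rinaldo, 2015, Theorem 5.2). *Let $\mathbf A'$ be the adjacency matrix of a graph on $v$ nodes with independent edges. If $u\ge\log v$ and $u\ge v\max_{i,j}\mathbb EA'_{ij}$, then $\|\mathbf A'-\mathbb E\mathbf A'\|\le C\sqrt u$ with probability at least $1-1/v$.*

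**Lemma 5** (Finner, 1992). *Let $f_1,\dots,f_v$ be nonnegative functions of independent random variables, where each variable is an argument of at most two of the functions. Then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}$.*

**Lemma 6.** *W.h.p., for all $k<\ell$, all $a\in[r]$ and all $U\subseteq V_k$ with $\theta(U)\le(1+2\eta)G_k$,*
$$R_{k,a}(U)\le C\big(|U\setminus C_a^*|\log r+s_k\big).$$

*Proof.* Fix $k,a,U$. Each of the four sums in (5.7) has the form $\sum_j(F_j)_+$, where the index set is deterministic and $F_j$ depends only on the edges at node $j$. We claim that for each sum there is a constant $\lambda>0$ with
$$\sum_j\mathbb E\exp(\lambda F_j)\le C_1s_k.\tag{5.11}$$
We use the bound $\log\mathbb E\exp(tS)\le(e^t-1)\mathbb ES$, valid for every real $t$ and every sum $S$ of independent Bernoulli variables.

For the first sum take $\lambda=\log(p/q)$. Then $\log\mathbb E\exp(\lambda F_j)\le-\theta_jG_kh_\eta$. By (2.1) and (5.1), for large $n$,
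$$\theta_jG_kh_\eta\ge\frac{K_k^{2-\alpha}(1-M^{1-\alpha})}{(1+\eta)(1+\xi)}\,\mu sh_\eta\ge\log r.$$
There are $O(rs_k)$ terms, so (5.11) holds.

The other three sums have $O(s_k)$ terms, and each term satisfies $\mathbb E\exp(\lambda F_j)\le1$. For the second sum, take $\lambda=\eta$ and use $(1-\eta)(1-e^{-\eta})\ge\eta(1-2\eta)$. For the last two, take $\lambda=1$ and note that the edge counts have mean at most $p\cdot2MK_k\cdot2G_k=L_k/2$.

Every edge has two endpoints, so Lemma 5 gives
$$\mathbb E\exp\Big(\frac\lambda2\sum_j(F_j)_+\Big)\le\prod_j\big(1+\mathbb E\exp(\lambda F_j)\big)^{1/2}\le e^{C_1s_k}.$$
Hence the sum exceeds $\frac2\lambda\big(|U\setminus C_a^*|\log r+(C_1+5)s_k\big)$ with probability at most $r^{-|U\setminus C_a^*|}e^{-5s_k}$. By (5.3),
$$\sum_{U\subseteq V_k}r^{-|U\setminus C_a^*|}\le2^{2s_k}(1+1/r)^{2rs_k}\le e^{4s_k}.$$
The total failure probability is at most $4r\ell e^{-s_0}=o(1)$. ∎

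## 6 Proof of Theorem 2

We bound the correlation by a sum of squared cumulants, as Schramm and Wein (2022) do. For homogeneous block models, see Luo and Gao (2024) and Chin et al. (2025). The main contribution comes from paths. Padding lowers the contribution of a node on a path from $\theta_i^2$ to $\rho_i^2\theta_i^2$, and this makes the sum over paths converge.

### 6.1 Step 1: The Effect of Padding

We have $K\to\infty$ and $\phi\le CK^{-\alpha}$. If $T\le K$, then $\phi=0$ and there are no outliers. Otherwise $m_*\ge cnT^{-\alpha}\to\infty$, and the number of outliers is binomial with mean $O(m_*)=o(n)$. This proves the statements on the numbers of nodes.

Let $\beta:=2\Lambda/n$ and $\Phi:=\sum_{i=1}^N\rho_i^2\theta_i^2=\sum_{i=1}^N\min\{\theta_i,K\}^2$. Then
$$n\le\mathbb E\Phi=(1+o(1))\,n\int x\min\{x,K\}\,\nu(dx)\le C_\alpha nK^{2-\alpha}=C_\alpha c_0^{2-\alpha}\,\frac n\Lambda .$$
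Also $\operatorname{Var}\Phi\le T^2\,\mathbb E\Phi$, and $T^2=o(n)$ by (4.1). If $c_0$ is small, Chebyshev's inequality shows that w.h.p.
$$\beta\Phi\le1/2.\tag{6.1}$$
From now on we fix weights satisfying (6.1) and, without loss of generality, consider the pair $(1,2)$.

### 6.2 Step 2: A Dual Certificate

Given $(\sigma,\chi)$, the edges are independent, and $e=ij$ is present with probability
$$P_e=\theta_i\theta_j\Big(q+\frac{p-q}r(1+Z_e)\Big).$$
For large $n$ we have $P_e(1-P_e)\ge\theta_i\theta_jq/2$. Let $\kappa$ denote the joint cumulant. Summing over edge sets $F$, define
$$\Psi:=\sum_{|F|\le D}\kappa\big(Z_{12},(P_e)_{e\in F}\big)\prod_{e\in F}\frac{A_e-P_e}{P_e(1-P_e)}.$$
If $|F'|\le D$, conditioning on $(\sigma,\chi)$ gives
$$\mathbb E\Big[\Psi\prod_{e\in F'}A_e\Big]=\sum_{F\subseteq F'}\kappa\big(Z_{12},(P_e)_{e\in F}\big)\,\mathbb E\prod_{e\in F'\setminus F}P_e=\mathbb E\Big[Z_{12}\prod_{e\in F'}P_e\Big]=\mathbb E\Big[Z_{12}\prod_{e\in F'}A_e\Big].$$
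The middle equality is the moment–cumulant formula, grouped by the block that contains $Z_{12}$. Thus $\mathbb E[fZ_{12}]=\mathbb E[f\Psi]$ whenever $\deg f\le D$. By the Cauchy–Schwarz inequality,
$$\operatorname{Corr}_{\le D}(1,2)^2\le\frac{\mathbb E\Psi^2}{\mathbb EZ_{12}^2}=\frac{\mathbb E\Psi^2}{\rho_1\rho_2(r-1)}.\tag{6.2}$$

The terms of $\Psi$ are orthogonal given $(\sigma,\chi)$, and the term $F=\emptyset$ vanishes. Cumulants of order at least two are multilinear and unaffected by adding constants. With $\kappa_F:=\kappa(Z_{12},(Z_e)_{e\in F})$, we obtain
$$\mathbb E\Psi^2\le\sum_{1\le|F|\le D}\kappa_F^2\prod_{ij\in F}\beta\theta_i\theta_j.\tag{6.3}$$

### 6.3 Step 3: Bounding the Cumulants

The cycle rank of a multigraph is its number of edges, minus its number of nodes, plus its number of components. We have
$$r\mathbb 1\{\sigma_i=\sigma_j\}-1=\sum_{t=1}^{r-1}\exp\big(2\pi\sqrt{-1}\,t(\sigma_i-\sigma_j)/r\big).$$
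So for any multigraph $E$, the moment $\mathbb E\prod_{e\in E}Z_e$ equals the product of $\rho_i$ over the nodes of $E$, times the number of nowhere-zero $\mathbb Z_r$-flows on $E$. This number is zero if $E$ has a node of degree one. In all cases it is at most $r$ raised to the cycle rank of $E$.

Let $F^+$ be the multigraph obtained by adding a further edge $12$ to $F$, and let $k$ be its cycle rank. Then
$$\kappa_F=\sum_{\{E_1,\dots,E_b\}}(-1)^{b-1}(b-1)!\prod_{t=1}^b\mathbb E\prod_{e\in E_t}Z_e,$$
where the sum is over partitions of the edges of $F^+$. If $\kappa_F\ne0$, then $F^+$ is connected, by independence, and it has minimum degree at least two. In that case $k\ge1$ and
$$\sum_{i\in F^+}(\deg_{F^+}i-2)=2(k-1).\tag{6.4}$$

Call the nodes $1,2$ and all nodes of degree at least three *branch nodes*. By (6.4) there are at most $2k$ of them. They cut $F^+$ into fewer than $3k$ *chains*, that is, paths (possibly closed) between branch nodes with no branch node in their interior.

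In a nonzero term of $\kappa_F$, no block has a node of degree one. So each block is a union of chains and contains a cycle. The cycle ranks of edge-disjoint subgraphs of $F^+$ sum to at most $k$, and in particular $b\le k$. There are at most $k^{3k}$ ordered partitions of the chains into at most $k$ blocks. Therefore
$$|\kappa_F|\le k^{3k}\,r^k\prod_{i\in F^+}\rho_i.\tag{6.5}$$

### 6.4 Concluding the Proof

Suppose that $F^+$ has $v$ nodes besides $1$ and $2$. Then $|F|=v+k$, so $k\le D$. By (6.4) and (6.5), the term of $F$ in (6.3) is at most
$$\rho_1^2\rho_2^2\theta_1\theta_2\;k^{6k}(r^2\beta)^kT^{2(k-1)}\prod_{i\in F^+\setminus\{1,2\}}\beta\rho_i^2\theta_i^2 .$$

To specify $F$ for a given $k$, first choose the number of branch nodes, in at most $2k$ ways. Then choose the endpoints of each chain, in at most $4k^2$ ways per chain. Finally choose the number of interior nodes of each chain, and the identities of all nodes. Summing the last product over the identities gives at most $(\beta\Phi)^v\le2^{-v}$. Summing over the lengths then costs a factor of at most $2$ per chain. Altogether these choices contribute at most $2k(8k^2)^{3k}$, and
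$$\mathbb E\Psi^2\le\rho_1^2\rho_2^2\theta_1\theta_2\,r^2\beta\sum_{k=1}^D1024\,k^{13}\big(512\,D^{12}r^2\beta T^2\big)^{k-1}.$$
Since $r^2\beta=2(p-q)^2/q\le Cp$ and $D^{12}pT^2\to0$, the sum is bounded. Together with (6.2), this proves the theorem. ∎

## Appendix A: Proof of Theorem 3

We may assume that $I<1$, so that $sp\asymp\log r$. The argument runs the cascade in the opposite direction, showing that ignorance spreads upward from the lightest nodes.

**Removing the permutation.** Reveal each label independently with probability $\zeta:=(r\log r/n)^{1/4}$, which tends to zero by (4.1). Let $\mathcal F$ denote the graph, the weights and the revealed labels. Fix an estimator $\hat\sigma$ that does not use the revealed labels.

By Hoeffding's inequality and a union bound over the $r!$ permutations, w.h.p. the following holds for every permutation: its number of agreements on the revealed nodes is within $\sqrt{nr\log r}=\zeta^2n$ of $\zeta$ times its total number of agreements. The permutation that is best on the revealed nodes therefore loses at most $2\zeta n$ agreements. So it suffices to bound the number of $i$ with $\tilde\sigma_i=\sigma_i$, for estimators $\tilde\sigma$ based on $\mathcal F$.

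Let $\sigma'$ be a fresh sample from the posterior given $\mathcal F$. Call a constant $K\ge1$ *dark* if
$$\mathbb P(\sigma_1'=\sigma_1,\ \theta_1<K)\to0.$$
Clearly $K=1$ is dark. By Jensen's inequality and exchangeability, for every $i$,
$$\mathbb P(\tilde\sigma_i=\sigma_i,\ \theta_i<K)^2\le\mathbb E\Big[\mathbb 1\{\theta_i<K\}\sum_a\mathbb P(\sigma_i=a\mid\mathcal F)^2\Big]=\mathbb P(\sigma_1'=\sigma_1,\ \theta_1<K).$$
Hence, if $K$ is dark, only $o(n)$ nodes of weight below $K$ are labeled correctly in expectation. The accuracy is then at most $K^{-\alpha}+o(1)$ w.h.p.

**Claim.** *If $K$ is dark and $1\le K'<K^{\alpha-1}/I$, then $K'$ is dark.*

By the claim, the supremum $K_d$ of the dark values satisfies $K_d\ge K_d^{\alpha-1}/I$. Thus $K_d^{-\alpha}\le I^{\alpha/(2-\alpha)}$, and the theorem follows.

**Proof of the claim.** Let $\tau:=K'K^{1-\alpha}I<1$, and fix $0<\epsilon<(1-\tau)/3$. We work on the event that $\theta_1<K'$ and node $1$ is not revealed.

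Let $\mathcal F^-$ be $\mathcal F$ without the edges at node $1$, and let $\Pi$ be the law of $\sigma$ given $\mathcal F^-$. Under $\Pi$, the label $\sigma_1$ is uniform. Let $\mathbb Q$ be the law under which the edges $1j$ are independent with probabilities $\theta_1\theta_jq$. For a set $S\not\ni1$, let $\mathrm{LR}(S)$ be the likelihood ratio, with respect to $\mathbb Q$, of the law in which $q$ is replaced by $p$ for $j\in S$. Put
$$S:=\{j\ne1:\sigma_j=\sigma_1\},\qquad S':=\{j\ne1:\sigma_j'=\sigma_1'\},\qquad\mathcal Z:=\mathbb E_\Pi\,\mathrm{LR}(S).$$
Given $\mathcal F^-$, the joint law of $\sigma$, $\sigma'$ and the edges at node $1$ has density
$$\mathrm{LR}(S)\,\mathrm{LR}(S')/\mathcal Z\tag{A.1}$$
with respect to $\Pi\otimes\Pi\otimes\mathbb Q$. Let the subscripts "lo" and "hi" denote the nodes of weight less than $K$ and at least $K$, respectively. Each of the following three events has probability $o(1)$.

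(i) *$\mathcal Z<r^{-\epsilon}$.* Its conditional probability is $\mathbb E_{\mathbb Q}[\mathcal Z;\ \mathcal Z<r^{-\epsilon}]\le r^{-\epsilon}$.

(ii) *$\mathrm{LR}(S'_{\rm hi})>r^{\tau+\epsilon}$.* The pairs $(\sigma,\mathcal F)$ and $(\sigma',\mathcal F)$ have the same law, so we may replace $S'$ by $S$. W.h.p. $\theta(S_{\rm hi})=(1+o(1))\mu sK^{1-\alpha}$. Given such weights and labels, $\log\mathrm{LR}(S_{\rm hi})$ is a sum of independent terms. Since $pT^2\to0$, its variance is $O(\log r)$ and its mean is
$$(1+o(1))\,\theta_1\theta(S_{\rm hi})\,h\le(\tau+o(1))\log r.$$
Chebyshev's inequality now applies.

(iii) *$\sigma_1=\sigma_1'$ and $|S\cap S'_{\rm lo}|>\epsilon's$, for any fixed $\epsilon'>0$.* When $\sigma_1=\sigma_1'$, this intersection is contained in $\{j:\sigma_j=\sigma_j'=\sigma_1,\ \theta_j<K\}$. W.h.p. all clusters have at most $2s$ nodes. By exchangeability, the expected size of the last set on that event is
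$$\frac1n\,\mathbb E\Big[\sum_j\mathbb 1\{\sigma_j=\sigma_j',\ \theta_j<K\}\,|C_{\sigma_j}^*|\,;\ \max_a|C_a^*|\le2s\Big]\le2s\,\mathbb P(\sigma_1=\sigma_1',\ \theta_1<K).$$
This is $o(s)$ because $K$ is dark, and Markov's inequality applies.

Outside (i) and (ii), the density (A.1) is at most $r^{\tau+2\epsilon}\,\mathrm{LR}(S)\,\mathrm{LR}(S'_{\rm lo})$. For fixed $\sigma,\sigma'$ with $|S\cap S'_{\rm lo}|\le\epsilon's$, we have
$$\mathbb E_{\mathbb Q}\big[\mathrm{LR}(S)\,\mathrm{LR}(S'_{\rm lo})\big]=\prod_{j\in S\cap S'_{\rm lo}}\Big(1+\frac{\theta_1\theta_j(p-q)^2}{q(1-\theta_1\theta_jq)}\Big)\le\exp(CKK'\epsilon'sp)\le r^\epsilon,$$
provided that $\epsilon'$ is small. Under $\Pi\otimes\Pi$, the event $\sigma_1=\sigma_1'$ has probability $1/r$. Therefore
$$\mathbb P(\sigma_1'=\sigma_1,\ \theta_1<K')\le\zeta+o(1)+r^{\tau+3\epsilon-1}\to0 .\qquad∎$$
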